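# Global synchronization and an obstruction to leader-following for networks of boundary-coupled semilinear wave PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical undamped strings $u_{tt}=u_{xx}-f(u)$, coupled at one end by a linear proportional-derivative protocol. The graph is either connected and undirected, or strongly connected with velocity coupling only. For every positive velocity gain, all finite-energy solutions are shown to synchronize, provided that $f'$ obeys a sharp lower bound and the potential is confining (or bounded below, with $f'$ bounded). Neither the data nor the Lipschitz constant of $f$ need be small.

Leader-following under the same protocol behaves in the opposite way. For $f(s)=s+s^3$, tracking of a spatially uniform leader oscillation is unstable above an absolute amplitude, whatever the graph and the gains. Except for finitely many velocity gains, generic followers never converge to it. Hence, under velocity coupling with a non-exceptional gain, cubic strings synchronize globally if and only if the graph is strongly connected.

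## I. Introduction

In a *consensus* protocol, each node of a network corrects its motion using only its disagreement with its neighbours. For linear agents the leaderless and leader-following problems are close relatives, and the usual requirement in both is one node from which all others can be reached. This paper shows that for nonlinear waves the two problems have different answers.

In [1], Aguilar, Orlov and Pisano proved that a proportional-derivative (PD) boundary protocol synchronizes linear wave equations with a leader, exponentially and with an input-to-state stability (ISS) estimate. Their follower graph is undirected. Each string also carries a damper at its uncontrolled end, so the leader settles to a constant. Linear wave networks were further studied in [3] for signed directed graphs and in [9] for dissipative matrix couplings.

For nonlinear agents, the usual approach is to dominate the nonlinearity by dissipation. In [6], boundary-actuated semilinear systems are synchronized over undirected graphs under matrix inequalities for a Lipschitz nonlinearity. In [7], boundary observers for semilinear waves are obtained under inequalities that restrict the Lipschitz constant, with regional results in the locally Lipschitz case. In [5], individually damped second-order equations are synchronized by sufficiently strong coupling. These results do not cover undamped superlinear strings with large data and weak boundary coupling.

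We keep the protocol of [1], remove the individual dampers so that there is a lasting motion to agree on, and allow a nonlinear restoring force $f$. The contributions are as follows.

i. Global synchronization is proved for every positive velocity gain, on connected undirected graphs and, with velocity coupling only, on strongly connected graphs. Apart from a mild condition on the potential, only a sharp lower bound on $f'$ is needed (Theorem 1). If $f(0)=0$ and $\inf f'>0$, the common motion generically does not die out (Theorem 2).

ii. For $f(s)=s+s^3$, no graph and no gains give stable tracking of a leader that oscillates uniformly in space with large amplitude. For all but finitely many velocity gains, the followers' initial states that lead to convergence form a meagre set (Theorem 3).

iii. For velocity coupling, the graphs that synchronize all strings with $\inf f'>0$ at all positive gains are exactly the strongly connected ones (Theorem 4).

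The weighted energy used below comes from passivity-based synchronization of finite-dimensional agents [4], and the exchange of space and time comes from one-dimensional observability theory [15]. These tools miss a constant offset between two boundary positions, which dissipates nothing. We exclude such offsets by a hyperbolic maximum principle (see [12, Ch. 4]) applied in the space direction.

The negative result rests on the known parametric resonance of the cubic wave equation [8]. We use a trace inequality to show that no dissipative PD boundary condition removes this resonance. The phenomenon is an absolute instability in the spirit of [13].

Section II collects preliminary facts. Section III proves synchronization, and Section IV treats leader-following. Section V applies the results to the network of [1], and Section VI concludes.

## II. Mathematical Preliminaries and Notations

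### A. Wave equations and a trace inequality

Put $X=H^1(0,1)\times L^2(0,1)$. The letter $C$ denotes positive constants that may change from line to line. For $n\times n$ matrices $B_1,B_2$, consider

$$w_{tt}=w_{xx}+g,\qquad w_x(0,t)=0,\qquad w_x(1,t)=-B_1w(1,t)-B_2w_t(1,t). \tag{1}$$

In the variables $r^\pm=w_t\pm w_x$ this reads

$$(\partial_t\mp\partial_x)r^\pm=g,\qquad r^-=r^+\ \text{ at }x=0,\qquad (I+B_2)r^+=(I-B_2)r^--2B_1w\ \text{ at }x=1. \tag{2}$$

Solutions are always understood by integration of (2) along characteristics.

Let $I+B_2$ be invertible, and let $g$ be locally integrable in time with values in $L^2$. On a time step of length one, $r^-(1,\cdot)\in L^2$ is determined by $g$ and the initial state. Then $y=w(1,\cdot)$ solves $(I+B_2)\dot y+B_1y=r^-(1,\cdot)$, and (2) gives $r^+(1,\cdot)$. Thus (1) is well posed in $X^n$, the boundary traces of $w_t,w_x$ are locally square integrable, and the usual energy identity holds. If $I-B_2$ is invertible, the same is true backward in time.

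For a $C^1$ nonlinearity $g=-f(w)$, the contraction principle [11, Ch. 6] gives a unique maximal solution, which is global unless its norm blows up. For polynomial $f$ it depends smoothly on the initial state.

We also solve the scalar equation

$$w_{xx}-w_{tt}=V(x,t)w \tag{3}$$

from the side $x=1$, in the trapezoid $\Delta=\{0\le x\le1,\ |t|\le T-1+x\}$, where $T>1$.

**Lemma 1.** *Let $V$ be continuous with $|V|\le M$. For $h_0\in H^1(-T,T)$ and $h_1\in L^2(-T,T)$, equation (3) has a unique solution in $\Delta$ with $w(1,\cdot)=h_0$ and $w_x(1,\cdot)=h_1$. It has the following properties.*

*(a) With $C=C(M,T)$,*
$$\|(w,w_t)(\cdot,0)\|_X+\|w_x(0,\cdot)\|_{L^2(1-T,T-1)}\le C\big(\|h_0\|_{H^1}+\|h_1\|_{L^2}\big).$$

*(b) Let $0\le\omega<\pi/2$ and $V\ge-\omega^2$. If $h_0\equiv c\ge0$ and $h_1\equiv-d$ with $d\ge c\,\omega\tan\omega$, then $w\in C^1(\Delta)$ and $w\ge c$.*

*Proof.* Let $\Delta_{x,t}=\{(\xi,s):x\le\xi\le1,\ |s-t|\le\xi-x\}$. By d'Alembert's formula, the problem is equivalent to

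$$w(x,t)=\frac{h_0(t+1-x)+h_0(t-1+x)}2-\frac12\int_{t-1+x}^{t+1-x}h_1+\frac12\iint_{\Delta_{x,t}}Vw .$$

This Volterra equation has a unique continuous solution, and Gronwall's inequality gives $\sup|w|\le C(\|h_0\|_{H^1}+\|h_1\|_{L^2})$. Moreover, $r^\pm(x,t)$ differs from $(h_0'\pm h_1)(t\mp(1-x))$ by at most $M\sup|w|$. This proves (a).

For constant data the same formula shows that $w\in C^1$. Add $\omega^2w$ to both sides of (3) and use the Klein–Gordon fundamental solution:

$$w(x,t)=w_0(x)+\frac12\iint_{\Delta_{x,t}}J_0\Big(\omega\sqrt{(\xi-x)^2-(s-t)^2}\Big)(V+\omega^2)\,w\,d\xi\,ds .$$

Here $J_0$ is the Bessel function and

$$w_0(x)=c\cos\omega(1-x)+d\,\frac{\sin\omega(1-x)}{\omega}\ \ge\ c\,\frac{\cos\omega x}{\cos\omega}\ \ge\ c,$$

where the factor multiplying $d$ means $1-x$ if $\omega=0$. Since $J_0>0$ on $[0,\pi/2]$, the kernel is nonnegative. Successive approximations give $w\ge w_0\ge c$. ∎

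The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{HS}$. We use the following properties of the regularized determinant [14, Ch. 9]. The function $\det_2(I-Y)$ is analytic in the Hilbert–Schmidt operator $Y$, and it vanishes exactly when $I-Y$ is not injective. Its modulus is at most $\exp(\|Y\|_{HS}^2/2)$, and for small $Y$ its logarithm is $-\sum_{j\ge2}\operatorname{tr}Y^j/j$.

Given $U=U_0+K$, expand $U^m$ into words of length $m$ in the letters $U_0,K$. Let $R_m$ be the sum of the words that contain $K$ at least twice.

**Lemma 2.** *On a complex Hilbert space, let $\|U_0\|\le1$ and let $K$ be Hilbert–Schmidt. If $U$ has no eigenvalue of modulus greater than one, then*
$$|\operatorname{tr}R_m|\le e\,m^3\|K\|_{HS}^2,\qquad m\ge2 .$$

*Proof.* For $|\zeta|<1$ put $Y(\zeta)=\sum_{a\ge0}\zeta^{a+1}U_0^aK$. The operator $I-Y=(I-\zeta U_0)^{-1}(I-\zeta U)$ is injective. Hence $\Phi=\log\det_2(I-Y)$ is analytic in the unit disc, with $\Phi(0)=0$.

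The coefficient of $\zeta^m$ in $\operatorname{tr}Y^j$ is the sum of the traces of the words of length $m$ that have $j$ letters $K$ and end in $K$. By cyclicity, this is $j/m$ times the sum over all words of length $m$ with $j$ letters $K$. So the $m$-th Taylor coefficient of $\Phi$ is $\Phi_m=-\operatorname{tr}R_m/m$.

On the circle of radius $r=m/(m+1)$ we have $\operatorname{Re}\Phi\le b:=m^2\|K\|_{HS}^2/2$. The function $b-\operatorname{Re}\Phi$ is nonnegative there and has mean $b$. Therefore

$$|\Phi_m|r^m=\frac1\pi\Big|\int_0^{2\pi}\big(b-\operatorname{Re}\Phi(re^{i\phi})\big)e^{-im\phi}d\phi\Big|\le2b .$$

Since $r^{-m}\le e$, the claim follows. ∎

### B. Facts from algebraic graph theory

A graph on $N\ge2$ nodes is given by weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives data from node $j$. Its Laplacian is defined by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The nonzero eigenvalues of $\mathcal L$ have positive real part.

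The graph is *strongly connected* if every node can be reached from every other. In that case there are $p_i>0$ with $\sum p_i=1$ and $p^T\mathcal L=0$, and

$$Q(v):=\sum_ip_iv_i(\mathcal Lv)_i=\frac12\sum_{i,j}p_ia_{ij}(v_i-v_j)^2\ \ge\ C^{-1}\max_{i,j}|v_i-v_j|^2 . \tag{4}$$

If the graph is also undirected ($a_{ij}=a_{ji}$), then $p_i=1/N$, and $\lambda_2$ denotes the smallest positive eigenvalue of $\mathcal L$.

A *leader* is a node, labelled $0$, that receives no data and from which all other nodes can be reached. Deleting its row and column from $\mathcal L$ leaves a nonsingular M-matrix $\mathcal M$. By [2, Ch. 6], the eigenvalues of $\mathcal M$ have positive real part, at least one of them is real, and $\Lambda\mathcal M+\mathcal M^T\Lambda$ is positive definite for some positive diagonal matrix $\Lambda$.

## III. Distributed Synchronization of Networked Nonlinear Wave Processes

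Consider $N$ agents with displacements $u=[u_1,\dots,u_N]^T$, governed by

$$u_{tt}=u_{xx}-f(u),\qquad u_x(0,t)=0,\qquad u_x(1,t)=q(t), \tag{5}$$

where $f$ acts componentwise. With $y(t)=u(1,t)$, the interaction protocol is that of [1]:

$$q=-k_1\mathcal Ly-k_2\mathcal L\dot y,\qquad k_1\ge0,\quad k_2>0 . \tag{6}$$

Write $z_i=(u_i,u_{i,t})$ and $F(s)=\int_0^sf$. The initial states $z_i(0)\in X$ are arbitrary.

**Assumption 1.** *The graph is strongly connected. If $k_1>0$, it is also undirected.*

**Assumption 2.** *The function $f$ is $C^1$. Either $F(s)\to+\infty$ as $|s|\to\infty$, or $F$ is bounded below and $f'$ is bounded.*

The first alternative includes the cubic Klein–Gordon equation, and the second includes the sine-Gordon equation.

### A. Problem statement

The network is said to *synchronize globally* if every solution exists for all $t\ge0$ and

$$D(t):=\sum_{i,j}\|z_i(t)-z_j(t)\|_X^2\longrightarrow0\qquad(t\to\infty).$$

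This implies pointwise consensus, $\max_x|u_i(x,t)-u_j(x,t)|\to0$.

### B. Convergence analysis

The analysis uses the weighted energy of the whole network,

$$E(t)=\sum_ip_i\int_0^1\Big(\tfrac12u_{i,t}^2+\tfrac12u_{i,x}^2+F(u_i)\Big)dx+\frac{k_1}2Q(y).$$

Define $\omega_*\in[0,\pi/2)$ by $\omega_*\tan\omega_*=k_1\lambda_2$ if $k_1>0$, and by $\omega_*=0$ if $k_1=0$. The only tuning condition will be

$$\inf_{s\in\mathbb R}f'(s)>-\omega_*^2 . \tag{7}$$

The next lemma shows that a boundary offset between two agents cannot stay nearly constant unless it is small.

**Lemma 3.** *Let $0\le\omega<\pi/2$, $\nu>0$ and $T=1+\pi/(2\nu)$. Let $V$ be continuous, with $|V|\le M$ and $V\ge2\nu^2-\omega^2$. Let $w$ solve (3) in $\Delta$ with $w_x(0,t)=0$. Then all constants $c\ge0$ and $d\ge c\,\omega\tan\omega$ satisfy*

$$c\le C\big(\|w(1,\cdot)-c\|_{H^1(-T,T)}+\|w_x(1,\cdot)+d\|_{L^2(-T,T)}\big),$$

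*where $C=C(M,\omega,\nu)$.*

*Proof.* Let $W$ solve (3) with $W(1,\cdot)=c$ and $W_x(1,\cdot)=-d$. By Lemma 1(b), $W\ge c$.

Put $\tau=T-1$ and $\psi=\cos\omega x\,\cos\nu t$. On $[0,1]\times[-\tau,\tau]$, the function $\psi$ is nonnegative and vanishes at $t=\pm\tau$. Green's identity on this rectangle gives

$$\begin{aligned}\iint(V+\omega^2-\nu^2)W\psi={}&(c\,\omega\sin\omega-d\cos\omega)\int_{-\tau}^\tau\cos\nu t\,dt\\&-\nu\int_0^1\big(W(x,\tau)+W(x,-\tau)\big)\cos\omega x\,dx-\int_{-\tau}^\tau W_x(0,t)\cos\nu t\,dt .\end{aligned}$$

The left side is at least $\nu^2c\iint\psi$. The first two terms on the right are nonpositive. Since $w_x(0,t)=0$, it follows that

$$c\le C\|(w-W)_x(0,\cdot)\|_{L^2(-\tau,\tau)}.$$

Lemma 1(a), applied to $w-W$, completes the proof. ∎

**Theorem 1.** *Consider the network (5)–(6) under Assumptions 1 and 2 and condition (7). Then it synchronizes globally, for every $k_2>0$. More precisely, $E(t)$ decreases to a finite limit $E_\infty$, and*

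$$D(t)\le C\big(E(t-T)-E(t+T)\big)\quad(t\ge T),\qquad \int_T^\infty D\,dt\le2TC\,(E(0)-E_\infty). \tag{8}$$

*Here $T$ depends only on $f$ and $\omega_*$, and $C$ depends only on $f$, the graph, the gains and an upper bound for $E(0)$.*

*Proof.* By the energy identity and Assumption 1,

$$\dot E=\sum_ip_i\dot y_iq_i+\frac{k_1}2\frac d{dt}Q(y)=-k_2Q(\dot y). \tag{9}$$

As $F$ is bounded below, $E$ has a finite lower bound.

Under the first alternative of Assumption 2, the bound on $\int F(u_i)$ bounds $u_i(\cdot,t)$ at some point. The bound on $\|u_{i,x}\|_{L^2}$ then bounds it everywhere, uniformly in time. Under the second alternative, $f$ is globally Lipschitz. In both cases the solution is global, and each difference $w=u_i-u_j$ solves (3) with $w_x(0,t)=0$ and with the bounded continuous potential

$$V=\int_0^1f'(u_j+\sigma w)\,d\sigma\ \ge\ \inf f' .$$

If $k_1=0$, take $\omega=0$. Otherwise use (7) to choose $\omega\in[0,\omega_*)$ with $\inf f'>-\omega^2$. Set

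$$\gamma=\omega\tan\omega,\qquad 2\nu^2=\inf f'+\omega^2,\qquad T=1+\frac{\pi}{2\nu}.$$

Fix $t_0\ge T$ and define $\eta\ge0$ by $\eta^2=E(t_0-T)-E(t_0+T)$. Put $c=y(t_0)$ and $d=k_1\mathcal Lc$, and write $c_{ij}=c_i-c_j$, $d_{ij}=d_i-d_j$.

By (4) and (9), every $\dot y_i-\dot y_j$ has norm at most $C\eta$ in $L^2(t_0-T,t_0+T)$. The vector $q+d=-k_1\mathcal L(y-c)-k_2\mathcal L\dot y$ depends only on these differences and their integrals from $t_0$. Hence, on that interval, $w=u_i-u_j$ satisfies

$$\|w(1,\cdot)-c_{ij}\|_{H^1}+\|w_x(1,\cdot)+d_{ij}\|_{L^2}\le C\eta . \tag{10}$$

Apply Lemma 3, centred at $t_0$, to $w$ if $c_{ij}>0$ and to $-w$ if $c_{ij}<0$. It gives

$$|c_{ij}|\le C\eta\qquad\text{whenever}\qquad c_{ij}(d_{ij}-\gamma c_{ij})\ge0 . \tag{11}$$

If $k_1=0$, then $d=0$ and $\gamma=0$, so (11) covers every pair.

If $k_1>0$, the graph is undirected, and

$$\sum_{i,j}c_{ij}d_{ij}=2Nk_1c^T\mathcal Lc\ge k_1\lambda_2\sum_{i,j}c_{ij}^2 .$$

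Also $|d_{ij}|\le C\max_{k,l}|c_{kl}|$. Discarding the negative terms in the middle sum below and using (11) for the others, we obtain

$$(k_1\lambda_2-\gamma)\sum_{i,j}c_{ij}^2\le\sum_{i,j}c_{ij}(d_{ij}-\gamma c_{ij})\le C\eta\max_{i,j}|c_{ij}| .$$

Since $\gamma<k_1\lambda_2$, again $|c_{ij}|\le C\eta$ for every pair.

Thus $|c_{ij}|+|d_{ij}|\le C\eta$ in both cases, and (10) becomes

$$\|w(1,\cdot)\|_{H^1}+\|w_x(1,\cdot)\|_{L^2}\le C\eta .$$

Lemma 1(a) now gives $D(t_0)\le C\eta^2$, which is the first inequality in (8). Its right side tends to zero because $E$ converges. Integrating it gives the second inequality. ∎

**Remark 1.** Condition (7) is sharp on every graph satisfying Assumption 1. Take $f$ as in Assumption 2, with $\inf f'=-\omega_*^2$ and $f(s)=-\omega_*^2s$ for $|s|\le1$. Let $v$ be a unit eigenvector for $\lambda_2$, or any nonconstant unit vector if $k_1=0$. Then $u=v\cos\omega_*x$ is an unsynchronized equilibrium.

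The threshold is also exact for two sine-Gordon strings, where $f(s)=b\sin s$ with $b>0$, and $k_1>0$. Theorem 1 applies when $b<\omega_*^2$. When $b>\omega_*^2$, the coercive functional

$$\int_0^1\Big(\tfrac12\phi_x^2+b(\cos\phi-1)\Big)dx+\tfrac12k_1\lambda_2\phi(1)^2$$

is negative at small nonzero multiples of $\cos\omega_*x$. It therefore has a nonzero minimizer $\phi$, and $u_{1,2}=\pi\pm\phi$ is an unsynchronized equilibrium. □

The next result shows that the agents do not agree merely by coming to rest.

**Theorem 2.** *Consider (5)–(6) under Assumption 1, with $f\in C^1$, $f(0)=0$ and $\inf f'>0$.*

*(i) There is $E_*>0$ such that $D(t)$ decays exponentially along every solution with $E_\infty<E_*$.*

*(ii) If $\sum_ip_iz_i(0)\notin H^2\times H^1$, then $E_\infty>0$ and the solution does not converge to an equilibrium.*

*Proof.* Theorem 1 applies, and $\sum_i\|z_i\|_X^2\le CE$. Put $\mu=f'(0)$, $h(s)=f(s)-\mu s$, $\bar u=\sum p_iu_i$ and $\tilde u_i=u_i-\bar u$. The functional

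$$G=\frac12\sum_ip_i\int_0^1\big(\tilde u_{i,t}^2+\tilde u_{i,x}^2+\mu\tilde u_i^2\big)dx+\frac{k_1}2Q(y)$$

is equivalent to $D$. Since $p^Tq=0$ and $\sum p_i\tilde u_i=0$,

$$\dot G=\dot E-\sum_ip_i\int_0^1\tilde u_{i,t}\big(h(u_i)-h(\bar u)\big)dx .$$

As $h'(0)=0$, for any $\delta\in(0,1)$ there is $E_*\in(0,1]$ such that $|\dot G-\dot E|\le\delta G$ whenever $E\le E_*$.

Restart the solution at a time when $E\le E_*$. Then $\dot G\le\delta G$, and (8) gives, with $C_1$ independent of $\delta$,

$$G(t+T)\le C_1\big(E(t-T)-E(t+T)\big)\le C_1\big((1+2T\delta e^{2T})G(t-T)-G(t+T)\big).$$

For small $\delta$, it follows that $G$ contracts by a fixed factor over every interval of length $2T$. This proves (i). It also shows that $E(t)-E_\infty\le G(t)+\delta\int_t^\infty G$ decays exponentially.

For (ii), suppose that $E_\infty=0$. Then all $\|z_i\|_X$, and hence all $\|h(u_i)\|_{H^1}$, decay exponentially. The mean solves

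$$\bar u_{tt}=\bar u_{xx}-\mu\bar u-\sum_ip_ih(u_i),\qquad \bar u_x(0,t)=\bar u_x(1,t)=0 .$$

Let $\mathcal S(t)$ be the group of the homogeneous equation. It is bounded on $X$ and on the domain of its generator, $\{(w,v)\in H^2\times H^1:w_x(0)=w_x(1)=0\}$. Letting $t\to\infty$ in Duhamel's formula gives

$$\sum_ip_iz_i(0)=\int_0^\infty\mathcal S(-s)\Big(0,\sum_ip_ih(u_i(s))\Big)ds .$$

The integral converges in $H^2\times H^1$, contrary to the hypothesis. Thus $E_\infty>0$.

Finally, every equilibrium is synchronized by Theorem 1, so it solves $u_{xx}=f(u)$ with Neumann conditions. Multiplying by $u$ and integrating gives $u=0$, which has zero energy. ∎

The hypothesis of (ii) holds outside a meagre set of initial states, that is, outside a countable union of nowhere dense sets. It holds, for example, when one string is plucked with a corner and the others are smooth.

## IV. Leader-Following Instability Analysis

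We first study a scalar equation on a long interval:

$$w_{tt}=w_{xx}-V(t)w\quad(0<x<\ell),\qquad w_x(0,t)=0,\qquad w_x(\ell,t)=-\alpha w(\ell,t)-\beta w_t(\ell,t). \tag{12}$$

Its *period map* sends $(w,w_t)$ at time $0$ to $(w,w_t)$ after one period of $V$.

**Lemma 4.** *Given $M,P_0>0$, $\rho>1$ and a compact interval $J\subset(0,\infty)$ of positive length, there is $\ell_0$ with the following property. Let $V$ be real, continuous and $P$-periodic, with $P\le P_0$ and $|V-1|\le M$. Suppose that for every $\kappa\in J$ Hill's equation*

$$\ddot h+(\kappa^2+V(t))h=0 \tag{13}$$

*has a real Floquet multiplier of modulus at least $\rho$. Then, for all $\ell\ge\ell_0$, $\alpha\ge0$ and $\operatorname{Re}\beta\ge0$, the period map $U$ of (12) has an eigenvalue of modulus greater than one.*

*Proof.* Let $\ell\ge1$. The constants $c,C>0$ below depend only on $M,P_0,\rho,J$, and $C_m$ may also depend on $m$.

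*Step 1: decomposition of $U$.* Give the complex space $H=H^1(0,\ell)\times L^2(0,\ell)$ the squared norm

$$\|w_x\|_{L^2}^2+\|w\|_{L^2}^2+\|v\|_{L^2}^2+\alpha|w(\ell)|^2 .$$

Let $S(t)$ be the evolution of (12) from time $0$, and let $S_0(t)$ be the evolution for $V\equiv1$. Along $S_0$ the squared norm has derivative $-2\operatorname{Re}\beta\,|w_t(\ell,t)|^2$. Hence $\|S_0(t)\|\le1$ and $\|S(t)\|\le e^{Mt}$.

For an interval $\Gamma\subset[0,\ell]$ put $\mathcal E_\Gamma(w,v)=(0,\mathbf 1_\Gamma w)$. This operator factors, by contractions, through the embedding $H^1(\Gamma)\to L^2(\Gamma)$. The cosine basis of $\Gamma$ therefore gives

$$\|\mathcal E_\Gamma\|_{HS}^2\le\sum_{j\ge0}\frac1{1+\pi^2j^2/|\Gamma|^2}\le1+\frac{|\Gamma|}2 . \tag{14}$$

By Duhamel's formula, $U=U_0+K$ with $U_0=S_0(P)$ and

$$K=\int_0^P(1-V(s))\,S_0(P-s)\,\mathcal E_{[0,\ell]}\,S(s)\,ds . \tag{15}$$

Thus $\|K\|\le C$ and $\|K\|_{HS}^2\le C\ell$. Suppose that $U$ has no eigenvalue of modulus greater than one. Lemma 2 then gives

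$$|\operatorname{tr}R_m|\le Cm^3\ell . \tag{16}$$

*Step 2: comparison with the Neumann problem.* Let a superscript $\mathrm N$ mark the operators for $\alpha=\beta=0$. They act on the same space with an equivalent inner product, and traces do not depend on this choice. We claim that, for $\ell>2mP_0+1$,

$$|\operatorname{tr}R_m-\operatorname{tr}R_m^{\mathrm N}|\le C_m\sqrt\ell . \tag{17}$$

Put $L=mP_0$. Let $\chi$ equal $0$ on $[0,\ell-L-1]$ and $1$ on $[\ell-L,\ell]$, and be affine in between. Multiplication by $\chi$ has norm at most $2$ on $H$. Let $Z$ be one of the words in $R_m$.

Waves travel with speed one, so data vanishing on $[\ell-L,\ell]$ do not feel the right boundary condition within time $mP$. Hence $Z(1-\chi)=Z^{\mathrm N}(1-\chi)$.

Next write $Z=Z'KU_0^a$, displaying the rightmost letter $K$. The word $Z'$ contains another $K$, so $\|Z'\|_{HS}\le C_m\sqrt\ell$. For $0\le s\le P$, the range of $S(s)U_0^a\chi$ is supported in $\Gamma=[\ell-2L-1,\ell]$. We may therefore replace $\mathcal E_{[0,\ell]}$ by $\mathcal E_\Gamma$ in (15) when computing $KU_0^a\chi$. By (14), $\|KU_0^a\chi\|_{HS}\le C_m$.

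It follows that $|\operatorname{tr}(Z\chi)|\le C_m\sqrt\ell$, and the same bound holds for $Z^{\mathrm N}$. Summing over the words proves (17).

*Step 3: the Neumann trace.* The Neumann problem splits into orthogonal two-dimensional blocks, corresponding to $\cos\kappa_jx$ with $\kappa_j=\pi j/\ell$, $j\ge0$. Mark the restrictions to block $j$ by a superscript $(j)$. The operator $U^{(j)}$ is the monodromy matrix of (13) at $\kappa_j$, so it is real with determinant one. Also $U_0^{(j)}$ is unitary, and (15) gives

$$\varepsilon_j:=\|K^{(j)}\|\le C(1+\kappa_j^2)^{-1/2}.$$

Fix $\kappa_*>\max J$ such that this bound is at most $\sqrt\rho-1$ for $\kappa_j\ge\kappa_*$. For those $j$,

$$|\operatorname{tr}R_m^{(j)}|\le2\sum_{i\ge2}\binom mi\varepsilon_j^i\le m^2\varepsilon_j^2\rho^{m/2}.$$

These bounds sum to at most $C\ell m^2\rho^{m/2}$.

There are at most $C\ell$ remaining blocks. For each of them, subtracting the $m+1$ words with fewer than two letters $K$ gives

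$$\operatorname{tr}R_m^{(j)}\ge\operatorname{tr}\big[(U^{(j)})^m\big]-Cm .$$

Let $m$ be even. Then $\operatorname{tr}[(U^{(j)})^m]=(\operatorname{tr}[(U^{(j)})^{m/2}])^2-2\ge-2$ for every $j$. This trace is at least $\rho^m$ when $\kappa_j\in J$, which holds for at least $c\ell$ indices once $\ell\ge2\pi/|J|$. Hence

$$\operatorname{tr}R_m^{\mathrm N}\ge\ell\big(c\rho^m-Cm^2\rho^{m/2}\big). \tag{18}$$

Combining (16)–(18) gives

$$c\rho^m\le Cm^2\rho^{m/2}+Cm^3+C_m\ell^{-1/2}.$$

Fix an even $m$ for which $c\rho^m$ exceeds the sum of the first two terms on the right. The inequality then fails for all $\ell\ge\ell_0$, with $\ell_0$ depending only on $M,P_0,\rho,J$. ∎

Now let the graph have a leader and $n\ge1$ followers, and let $f(s)=s+s^3$. The leader has $q_0=0$. One of its motions is the spatially uniform periodic oscillation $u_0(x,t)=\theta_A(t)$, where

$$\ddot\theta_A+\theta_A+\theta_A^3=0,\qquad\theta_A(0)=A,\qquad\dot\theta_A(0)=0 .$$

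**Theorem 3.** *There is an absolute constant $A_0$ with the following property. Consider (5)–(6) with $f(s)=s+s^3$, on any graph with a leader and with any gains $k_1\ge0$, $k_2>0$. Let $u_0=\theta_A$ with $A\ge A_0$. Then all follower solutions are global, and:*

*(i) The tracking solution $u_1=\dots=u_n=u_0$ is Lyapunov unstable in $X^n$.*

*(ii) If $1/k_2$ is not an eigenvalue of $\mathcal M$, the followers' initial states for which*
$$\max_{i,x}|u_i(x,t)-u_0(x,t)|\to0$$
*form a meagre subset of $X^n$.*

*Proof.* *Step 1: the period map.* Let $y,q$ now collect the followers only, so that

$$q=-k_1\mathcal M(y-\theta_A1_n)-k_2\mathcal M(\dot y-\dot\theta_A1_n),$$

where $1_n$ is the all-ones vector. Let $E_\Lambda$ be the sum of the followers' energies $\int(\frac12u_{i,t}^2+\frac12u_{i,x}^2+F(u_i))$, weighted by $\Lambda_{ii}$. Since $\Lambda\mathcal M+\mathcal M^T\Lambda$ is positive definite, Young's inequality gives

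$$\dot E_\Lambda=\dot y^T\Lambda q\le C(1+|y|^2)\le C(1+E_\Lambda).$$

So solutions are global.

The error $w=u-\theta_A1_n$ solves (1) with $B_1=k_1\mathcal M$, $B_2=k_2\mathcal M$ and $g_i=f(\theta_A)-f(\theta_A+w_i)$. Its evolution over one period of $\theta_A$ is a smooth map $\Pi:X^n\to X^n$ with $\Pi(0)=0$.

*Step 2: an unstable eigenvalue.* Let $\mathcal Mv=\lambda v$ with $\lambda>0$ and $v\ne0$. The linearized error equation preserves the states proportional to $v$.

Put $\ell=\sqrt{1+A^2}$ and $\sigma=\ell^{-2}$. Then $\theta_A(t)=A\vartheta_\sigma(\ell t)$, where

$$\ddot\vartheta_\sigma+\sigma\vartheta_\sigma+(1-\sigma)\vartheta_\sigma^3=0,\qquad\vartheta_\sigma(0)=1,\qquad\dot\vartheta_\sigma(0)=0 .$$

In the variables $\ell x$ and $\ell t$, the linearized equation along $v$ is (12) with

$$V=\sigma+3(1-\sigma)\vartheta_\sigma^2,\qquad\alpha=k_1\lambda/\ell,\qquad\beta=k_2\lambda .$$

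At $\sigma=0$, the function $\vartheta_0$ is the Jacobi function $\operatorname{cn}$ of modulus $1/\sqrt2$, and (13) is the Lamé equation

$$\ddot h+(\kappa^2+3\operatorname{cn}^2t)h=0 .$$

It has a real multiplier greater than one for $3/2<\kappa^2<\sqrt3$; see [8]. Indeed, $\operatorname{sn}t\operatorname{cn}t$ and $\operatorname{cn}^2t-1/\sqrt3$ solve it at $\kappa^2=3/2$ and $\kappa^2=\sqrt3$, respectively. Both have the period of $\operatorname{cn}^2$ and two zeros per period. By the oscillation theorems for Hill's equation [10, Ch. 2], these two values bound an interval on which the discriminant exceeds $2$.

Take $J=[1.25,1.3]$, whose squares lie in that interval. Both $\vartheta_\sigma$ and its period depend continuously on $\sigma$. By compactness of $J$, the hypotheses of Lemma 4 hold with fixed $M,P_0,\rho$ for all small $\sigma$. Hence there is an absolute $A_0$ such that $\Pi'(0)$ has an eigenvalue of modulus greater than one whenever $A\ge A_0$.

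*Step 3: a spectral splitting.* Let $\mathcal T(t)$ be the evolution of $r=(r^+,r^-)$ under (2) when $g=0$ and $B_1=0$. In time $2$, each characteristic reflects once at $x=1$. So $\mathcal T(2)$ is multiplication by $(I+B_2)^{-1}(I-B_2)$, whose eigenvalues lie in the open unit disc. Thus $\mathcal T$ is exponentially stable.

For general $g$ and $B_1$, the difference $r(t)-\mathcal T(t)r(0)$ is linear in $g$ and $w(1,\cdot)$. Summing over unit time steps gives

$$\|r(t)-\mathcal T(t)r(0)\|_{L^2}\le C\sup_{[0,1]\times[0,t]}(|g|+|w|), \tag{19}$$

with $C$ independent of $t$.

For the linearized equation, $g=-f'(\theta_A)w$. Over one period, bounded sets of initial states give functions $w$ that are bounded in $C(H^1)\cap C^1(L^2)$, and hence precompact in the uniform norm. Use $(r,w(1))$ as coordinates on $X^n$. By (19), $\Pi'(0)$ is a compact perturbation of an operator of spectral radius less than one. Its spectrum outside the closed unit disc is therefore discrete.

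Choose a circle of radius $\rho_1>1$ that avoids the spectrum and has the eigenvalue of Step 2 outside it. It gives a real invariant splitting $X^n=X_u\oplus X_s$ with $X_u\ne\{0\}$. In a suitable equivalent norm $\|z\|=\max(\|z_u\|,\|z_s\|)$, and for some $\delta>0$,

$$\|\Pi'(0)z_u\|\ge(\rho_1+\delta)\|z_u\|,\qquad\|\Pi'(0)z_s\|\le(\rho_1-\delta)\|z_s\| .$$

*Step 4: the nonlinear system.* We use the standard cone argument. Let $\mathcal B$ be a closed ball about $0$ on which $\Pi-\Pi'(0)$ is $\delta$-Lipschitz. Suppose that $z,z'\in\mathcal B$ and that $z-z'$ lies in the cone $\{\xi:\|\xi_s\|\le\|\xi_u\|\}$. Then

$$\|(\Pi z-\Pi z')_s\|\le\rho_1\|z-z'\|\le\|(\Pi z-\Pi z')_u\| .$$

So the difference stays in the cone and grows by a factor of at least $\rho_1$. Consequently the closed set

$$\Sigma=\{z:\Pi^jz\in\mathcal B\text{ for all }j\ge0\}$$

contains no two distinct points whose difference lies in $X_u$. Since $0\in\Sigma$, the orbit of every nonzero point of $X_u$ leaves $\mathcal B$. This proves (i). It also shows that $\Sigma$ has empty interior.

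Suppose now that $I-k_2\mathcal M$ is invertible. The linearized equation along any solution is then well posed in both time directions, so every $\Pi'(z)$ is invertible. Hence $\Pi$ is an open map, and each $\Pi^{-j}(\Sigma)$ is closed with empty interior.

If $w\to0$ uniformly in $x$, then $g\to0$ uniformly as well. Applying (19) from later and later initial times gives $(w,w_t)\to0$ in $X^n$. The initial error therefore belongs to the meagre set $\bigcup_j\Pi^{-j}(\Sigma)$. This proves (ii). ∎

Theorems 1 and 3 together identify the graphs on which velocity coupling works.

**Theorem 4.** *Consider (5)–(6) with $k_1=0$ on any weighted directed graph. The following statements are equivalent.*

*(a) The graph is strongly connected.*

*(b) The network synchronizes globally for every $f\in C^1$ with $\inf f'>0$ and every $k_2>0$.*

*(c) The network synchronizes globally for $f(s)=s+s^3$ and some $k_2>0$ with $\det(I-k_2\mathcal L)\ne0$.*

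*Proof.* If $\inf f'>0$, then Assumption 2 and (7) hold, so (a) implies (b) by Theorem 1. Clearly (b) implies (c).

Suppose that (a) fails, and consider the strongly connected components that receive no data from outside. There is at least one. If there are two or more, start all agents of one on the oscillation of amplitude $A=1$, and all agents of another at zero. These groups never agree.

If there is exactly one, it is a proper subset from which every node can be reached. Start all its agents on $\theta_A$ with $A\ge A_0$. They remain on it and act on the other agents as a single leader. The resulting $\mathcal M$ is a diagonal block of the block triangular matrix $\mathcal L$, so $I-k_2\mathcal M$ is invertible for every gain allowed in (c). Theorem 3(ii) and Baire's theorem give a solution that does not synchronize. In both cases (c) fails. ∎

**Remark 2.** The obstruction is nonlinear. For $f(s)=s$ and $k_1=0$, the $\Lambda$-weighted energy of the tracking error has derivative at most $-C^{-1}|w_t(1,t)|^2$. Lemmas 1 and 3, applied to each component with $\omega=d=0$, bound that energy by its loss over a fixed time window. So tracking is exponential on every graph with a leader. □

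**Remark 3.** The exponential ISS estimate of [1] has no counterpart at high energy, even under Assumption 1. Let $f(s)=s+s^3$ and $A\ge A_0$. No bound $D(t)\le CD(0)$ can hold for all $t\ge0$ and all initial states near that of $\theta_A1_N$.

Such a bound would pass to the linearized equation. But Step 2 above applies to any nonzero eigenvalue $\lambda$ of $\mathcal L$, because $\operatorname{Re}\lambda>0$ and $\lambda$ is real when $k_1>0$. The eigenvector is not parallel to $1_N$, so the linearized disagreement is unbounded. □

## V. An Example

The network of [1] has a leader connected to the first of three followers on an undirected path, with $k_1=30$, $k_2=10$ and

$$\mathcal M=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}.$$

The eigenvalues of $\mathcal M$ are approximately $0.198$, $1.555$ and $3.247$, and none equals $1/k_2$. Replace the agents by the undamped strings (5) with $f(s)=s+s^3$. By Theorem 3, generic followers never converge to the leader motion $\theta_A$ when $A\ge A_0$, and no retuning makes that motion stable for them.

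Now let the leader also receive data from the first follower, with $a_{01}=1$. The graph becomes an undirected path on four nodes, with $\lambda_2=2-\sqrt2$ and $\omega_*^2\approx2.209$. By Theorem 1, the cubic strings synchronize from all initial states. So do sine-Gordon strings with $0<b\le2.2$, for every $k_2>0$. For cubic strings with $k_1=0$, any weight $a_{01}>0$ suffices, however small.

## VI. Conclusion

Under Assumptions 1 and 2 and the sharp condition (7), a linear boundary protocol globally synchronizes undamped nonlinear strings with arbitrarily weak velocity coupling. For cubic strings, the same protocol cannot stably track a large uniform oscillation of a leader. Under velocity coupling with a non-exceptional gain, strong connectivity is therefore necessary and sufficient for these strings to synchronize globally.

At the finitely many exceptional gains, instability is proved but generic non-convergence is not. Position coupling on general directed graphs, switching topologies and higher space dimensions are also not treated. The obstruction concerns the static protocol (6) and does not exclude dynamic or model-based tracking controllers.
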